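# The Cost of Representing Identical Objects via Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent can learn where an object is by requiring the object's representation to stay still unless it is touched. We ask how small the resulting loss can be when the scene contains $k$ identical objects and the representation has one slot for each. For objects scattered uniformly in the $n$-dimensional cube and displaced at random, we prove that the least squared loss of a representation locating all of them has exact order $k^{-1/n}$ per contact. It is positive for every $k\ge2$, yet it vanishes as the scene becomes crowded. The rate is attained, under arbitrary dynamics, by an explicit ordering of point clouds. This ordering improves on every sorting rule, Hilbert sorting included, by a factor of order at least $k^{1-1/n}$. We also determine the trade-off between the loss and the number of relabelled objects at all polynomial scales. Finally, we show that an optimal correct representation almost never follows the object it touches, and that a constant representation has a lower loss than every correct one.

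## 1 Introduction

Contact tells an agent where things are. Reichlin et al. [1] turn this observation into a learning method for one external object. They penalize motion of the object's representation when there is no contact, and its distance from the agent's path when there is. The true position has zero loss, and their ideal learner recovers it up to a translation. They leave several objects to future work. They also report that a keypoint baseline performs poorly in control because its outputs can get swapped.

The direct extension of their method gives each object a *slot*, meaning an output in $\mathbb R^n$, and lets only the touched slot move for free. If the objects look different, the true positions again have zero loss. If they look alike, the agent can exchange two of them in three contacts and return to the same observation. The slots must then return to their initial values, so some untouched slot has moved. *How much motion of untouched slots is unavoidable?*

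One might expect a constant amount, since a label has to cross the scene. We show that the label can instead be passed along a chain of neighbouring objects, each slot taking one short step. The difficulty is to arrange this without memory. The labelling must be a function of the current scene alone, and it must respond by a few short-stepped chains to every possible move. Our contributions are:

- A lower bound on the loss of every representation that locates all objects, in terms of $k$ and of the number of slots that move.
- An explicit representation matching this bound up to constants, for every dimension $n\ge2$ and every power $p\geq1$ of the distance.
- A comparison with sorting, tracking and constant representations, which shows what the loss rewards.

## 2 Related Work

**Objects from Interaction.** Our setting and loss come from [1]. Contrastive world models [2] and keypoint extractors [3] also map a single frame to an ordered list of slots. The difficulty posed by identical objects is noted in [2].

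**Ordering Point Clouds.** A rule that lists the elements of a point cloud must be discontinuous when $n\ge2$. This is the *responsibility problem* [4, 5], extended to frames in [6]. Sverdlov et al. [7] compare lexicographic and Hilbert sorting through covering numbers, in favour of the latter. These results do not determine how much the list must change when one point moves. To our knowledge, no ordering was previously shown to make the expected squared change tend to zero in the plane. We find the optimal rate and show that no sorting rule attains it.

**Memoryless Assignment.** Su et al. [8] introduced the problem of assigning $k$ memoryless workers to $k$ tasks so that few workers switch when one task is replaced. They showed that one switch does not suffice. Berger et al. [9] achieve $O(\log k)$ switches in expectation, and polylogarithmically many in the worst case over a finite universe. These costs ignore distance. Our lower bound shows that such assignments are polynomially far from optimal for the squared distance.

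**Balancing and Percolation.** Our construction borrows two ideas. Cancelling fluctuations scale by scale goes back to Ajtai, Komlós and Tusnády [10]. Spreading integers evenly, so that one extra token changes one output, is the principle of balancing networks [11]. The path estimate in Lemma 2 is a standard argument in Euclidean first-passage percolation [12]. Everything we use is proved below.

## 3 Formalism and Assumptions

Let $\Omega=(0,1)^n$ with $n\ge2$, and let $k\ge2$. The external state is a set $X\subset\Omega$ of $k$ points. It is unordered because the objects are identical. An observation determines, and is determined by, $X$ and the position of the agent. An action moves the agent along an open segment $\sigma$. We consider segments containing at most one object.

**Assumption 1** (Contact Moves One Object). *If $\sigma$ contains no object, the next external state is $X'=X$. If $\sigma$ contains $u\in X$, then $X'=Y\cup\{v\}$, where $Y=X\setminus\{u\}$ and $v\in\Omega\setminus X$.*

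In the second case we call $X$ and $X'$ *neighbours*. The remaining assumptions concern the law of the contact transitions in the data.

**Assumption 2** (Random Scenes). *The set $X$ consists of $k$ independent uniform points of $\Omega$.*

Our upper bound needs nothing further. The touched object $u$ and its destination $v$ may depend on $X$ in any way. The lower bound needs some variety in the displacements.

**Assumption 3** (Noisy Displacement). *There are a cube $A\subseteq\Omega$ and $\kappa>0$, independent of $k$, such that the law of $(Y,u,v)$ is at least $\kappa$ times the following one: $Y$ consists of $k-1$ uniform points of $\Omega$, the points $u,v$ are uniform in $A$, and all are independent.*

We call the case $A=\Omega$, $\kappa=1$ the *Sprites dynamics*, after the experiment in [1] where a touched object reappears at a uniform position. The assumption also holds when a uniformly chosen object lands uniformly within a fixed distance of its old position.

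We fix $p\ge1$; the choice in [1] is $p=2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,p$ and, where these occur, on $A,\kappa,\varepsilon$.

## 4 Method

### 4.1 Representations and Their Loss

We grant the learner the position of the agent and the knowledge of which transitions are contacts. A *representation* is a measurable map $\varphi$ from observations to lists $(z_1,\dots,z_k)\in(\mathbb R^n)^k$. Primes denote values after a transition. A transition without contact costs $\sum_i|z_i-z_i'|^p$. A contact costs

$$
\min_{j}\Big[\operatorname{dist}(z_j,\sigma)^p+\sum_{i\ne j}|z_i-z_i'|^p\Big].\tag{1}
$$

Thus the learner may choose which slot counts as touched. For $k=1$ these are the losses $\mathcal L_-$ and $\mathcal L_+$ of [1].

**Definition 1.** *A representation is* faithful *if its output depends only on $X$ and is an enumeration of $X$.*

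This is what the two principles of [1] demand. If all transitions without contact cost zero, the output does not depend on the agent, which can walk around the objects. If moreover every contact segment contains a slot, then shrinking the segment shows that each of the $k$ objects carries one of the $k$ slots.

Let $\mathcal L(\varphi)$ be the expectation of (1) over contacts. Let $\mathcal N(\varphi)$ be the expected number of slots that move in a contact.

**Theorem 1.** *Under Assumptions 1–3, for all $k\geq 2$,*

$$
c\,k^{-(p-1)/n}\ \le\ \inf_{\varphi\text{ faithful}}\mathcal L(\varphi)\ \le\ C\,k^{-(p-1)/n}.
$$

This follows from two sharper statements.

**Theorem 2.** *Under Assumptions 1 and 3, every faithful $\varphi$ satisfies*

$$
\mathcal L(\varphi)\ \ge\ c\,\min\{\mathcal N(\varphi),\,k^{1/n}\}^{1-p}.
$$

*The same lower bound holds for the loss of any function of $X$ whose slots are within $c\,k^{-1/n}$ of those of $\varphi$.*

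**Theorem 3.** *Let $\varepsilon>0$ and $k^\varepsilon\le N\le k^{1/n}$. There is a deterministic faithful representation with the following property. If $X$ consists of $k$ independent uniform points, then with probability at least $1-\exp(-k^c)$,* every *neighbour $X'$ of $X$ satisfies*

$$
\#\{i:z_i\ne z_i'\}\le CN,\qquad \sum_{i=1}^k|z_i-z_i'|^p\le CN^{1-p}.\tag{2}
$$

For $p=2$ and $N$ in this range, moving of order $N$ slots is therefore necessary and sufficient for a loss of order $1/N$. Moving more than order $k^{1/n}$ slots brings no further gain. Since (2) sums over all slots, the rate of Theorem 1 also governs the change of the whole list, which is what a downstream controller receives. The proofs are in the Appendix.

### 4.2 Constructing the Representation

We divide the slots into blocks of fixed sizes. Most objects are assigned to a block belonging to their own small cell. A cell contains a random number of objects, so its surplus must be cancelled against deficits elsewhere. We do this in a bounded number of rounds of exchanges within groups of cells. Each group has its own block, arranged as a queue along a road through its members. A contact then disturbs a bounded number of queues and shifts each by a bounded number of places.

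**Parameters.** Put $R=\lceil4(n+2p+1/\varepsilon)\rceil$ and

$$
d=\lfloor k^{1/(n(R+4))}\rfloor,\quad b=d^4,\quad M=d^R,\quad L=bM,\quad g=\lceil L/N\rceil,\quad B=4d^{3n+1}.
$$

Theorem 3 is trivial for bounded $k$, so we take $k$ large. Then

$$
L^n\le k\le2L^n,\qquad b^{n+2p}\le L,\qquad b^n\le N\le2L,\qquad dB\le4b^n.\tag{3}
$$

We rescale the scene to $[0,L)^n$.

**Cells.** For $q\in\{0,\dots,M-1\}^n$, the *cell* $q$ is the cube $bq+[0,b)^n$, with *corner* $bq$. For $0\le r<R$, its *digit* $(i,r)$ is the coefficient of $d^r$ in the base-$d$ expansion of $q_i$. For $0\le r\le R$, an *$r$-window* is a maximal set of cells sharing all digits of order at least $r$. It is a cube of $d^{nr}$ cells.

Number the cells from $1$ to $M^n$ so that every window is an interval. Give the $\iota$-th cell the quota

$$
m(q)=\lfloor k\iota/M^n\rfloor-\lfloor k(\iota-1)/M^n\rfloor .
$$

Its *surplus* $f_0(q)$ is its number of objects minus $m(q)$. The surpluses sum to zero. The total quota of a window is within $1$ of its expected number of objects.

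**Balancing.** Initially all cells are *active*. Round $t$ acts on one digit. It partitions the active cells into *groups* of $d$ cells differing only in that digit. If the values $f_{t-1}$ in a group sum to $S$, the round does one of two things:

- *Spread:* the member whose digit is $a$ receives $f_t=\lfloor(S+a)/d\rfloor$.
- *Gather:* the member whose digit is $0$ receives $f_t=S$. The others receive $0$ and become inactive.

Both operations preserve $S$. Inactive cells keep the value $0$.

The rounds come in stages $s=0,\dots,R-1$. Stage $s$ first spreads every digit $(i,r)$ with $s\le r<\min(2s,R)$, and then gathers every digit $(i,s)$. At the start of stage $s$, the active cells are those whose coordinates are multiples of $d^s$. The total number $T$ of rounds is a constant.

**Roads.** Consider a group formed in stage $s$ by a round acting on digit $(i,r)$, so that $s\le r\le2s$. The integer

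$$
\tau=(q_i\bmod d^r)/d^s
$$

is the same for all members $q$, and $0\le\tau<d^{r-s}\le d^s$. Let $i'$ be the smallest coordinate index other than $i$.

The *road* of the group visits the corners of its members in increasing order. Between consecutive members it travels $\tau$ cell sides in direction $\mathbf e_{i'}$, then $d^r$ in direction $\mathbf e_i$, then $\tau$ in direction $-\mathbf e_{i'}$. We parametrize it by arclength as $\Gamma:[0,\ell]\to[0,L)^n$. Its length $\ell=b(d-1)(d^r+2\tau)$ is an integer and is at most $3L$.

**Plots.** Let $K=2nT$, and colour each point $x$ by $\lfloor Kx_1\rfloor\bmod K$. Every colour fills volume $1/K$ of every unit lattice cube. Reserve one colour for each pair of a round and a direction $\pm\mathbf e_i$.

A road consists of $\ell$ unit steps. We attach a *plot* to the steps numbered $g,2g,3g,\dots$. Such a step joins $bq+a\mathbf e_i$ and $bq+(a+1)\mathbf e_i$, in either order, for a unique cell $q$, index $i$ and integer $0\le a<b$. Its plot is the set of points $x$ in cell $q$ with $\lfloor x_i\rfloor=bq_i+a$ that have the colour of the step's round and direction.

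The *time* of the plot is the parameter $\theta$ of the step's midpoint. Let $\xi\le\sqrt n\,b$ be the distance from $\Gamma(\theta)$ to the nearest object in the plot. If the plot is empty, set $\xi=\sqrt n\,b$.

Cells, groups, roads and plots do not depend on $X$. We call $X$ *good* if:

- **(G1)** every plot contains an object;
- **(G2)** $\big|\sum_{q\in W}f_0(q)\big|\le d^{ns+2n+1}$ for every $2s$-window $W$ with $2s<R$;
- **(G3)** on every road, the values $\xi^p$ of its plots sum to at most $C_0L$.

The constant $C_0$ is fixed in Lemma 5. If $X$ is not good, we list it lexicographically.

**Blocks.** There is one block for each group and one *home block* for each cell. For good $X$ we fill them as follows, breaking ties lexicographically.

1. Each plot gives its object nearest to $\Gamma(\theta)$ to the block of its road. The object inherits the time $\theta$.
2. For $t=1,\dots,T$, each member $q$ of a group of round $t$ gives that group its lexicographically first
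$$
B+f_{t-1}(q)-f_t(q)\tag{4}
$$
remaining objects. Their time is that of the road's visit to this member.
3. The remaining objects of each cell form its home block.

List each group block by increasing time and each home block lexicographically. The representation is the concatenation of these lists in a fixed order. Lemma 6 shows that this is well defined and that every block occupies a fixed set of slots.

## 5 Comparison with Baselines

Our comparison is analytic; we report no experiments. A faithful representation *sorts* if it lists $X$ according to a fixed measurable total order on $\Omega$. This covers lexicographic order, space-filling curves and learned scores of individual points. It *follows* a contact if the slot at $u$ moves to $v$.

**Proposition 1.** *Under the Sprites dynamics and for large $k$:*

1. *Every representation that sorts has $\mathcal L\ge c\,k^{1-p/n}$.*
2. *Every faithful representation that follows with probability $\beta$ has $\mathcal L\ge c\,\beta^{1+p/n}-C/k$.*
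3. *Some constant representation has $\mathcal L\le C\,k^{-p/n}$, and zero loss on transitions without contact.*

For the planar setting and squared distance of [1], our results read as follows.

| Representation | Loss per contact |
|---|---|
| Any sorting rule | $\ge c$ |
| Faithful, following with probability $\beta$ | $\ge c\beta^2-C/k$ |
| Faithful, moving $O(\log k)$ slots | $\ge c/\log k$ |
| Theorem 3 with $N=\sqrt k$ | $\Theta(k^{-1/2})$, optimal among faithful ones |
| Constant grid, not faithful | $\le C/k$ |

Two consequences matter for learning. First, for $p>1$, a faithful representation of nearly optimal loss follows the touched object with probability tending to zero. Minimizing the loss therefore works against object identity.

Second, a representation that ignores its input beats every faithful one by a factor of order at least $k^{1/n}$. For a faithful representation to be optimal, the first term of (1) must be given a weight of at least that order.

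## 6 Conclusions and Future Work

We determined the order of the least contact loss of a faithful slot representation of identical objects. The loss tends to zero in a crowded scene, but only for representations that pass labels between objects. Comparing outputs as unordered sets removes this cost from training, which supports the multi-modal densities suggested in [1]. The cost returns when a memoryless controller requires an ordered list.

Our results are asymptotic, and the constants in the construction are far too large for practical use. We treated point objects, exactly $k$ slots and encoders without memory. We do not know whether the trade-off of Theorem 2 is sharp when $\mathcal N=k^{o(1)}$. It would also be useful to know whether a simpler rule, such as optimal matching to a fixed grid, attains the rate of Theorem 1.

## 7 Appendix

### 7.1 Proof of the Lower Bound

For neighbours $X,X'$ put

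$$
D(X,X')=\min_j\sum_{i\ne j}|z_i-z_i'|^p,
$$

and call the smallest minimizing $j$ the *exempt* slot. Whatever the segment, $D$ is at most the contact loss (1).

Given a set $Z$ of $k-2$ points and three further points $u,v,w$, consider the cycle of contacts

$$
X_1=Z\cup\{u,v\}\ \longrightarrow\ X_2=Z\cup\{v,w\}\ \longrightarrow\ X_3=Z\cup\{w,u\}\ \longrightarrow\ X_4=X_1.\tag{5}
$$

**Lemma 1.** *Let $\pi_t:\{1,\dots,k\}\to X_t$ be bijections with $\pi_4=\pi_1$, and let $j_1,j_2,j_3$ be any slots. Let $H$ be the graph on $Z\cup\{u,v,w\}$ joining $\pi_t(j)$ to $\pi_{t+1}(j)$ whenever $j\ne j_t$ and these points differ. Then two of $u,v,w$ lie in the same component of $H$.*

*Proof.* Suppose they lie in three different components $U,V,W$. In transition $t$, only slot $j_t$ can change component. The first transition removes an object from $U$ and adds one to $W$, so $j_1$ goes from $U$ to $W$. Likewise $j_2$ goes from $V$ to $U$, and $j_3$ from $W$ to $V$.

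In $X_2$, slot $j_1$ is in $W$ and slot $j_2$ is in $V$, so $j_2\ne j_1$. In $X_3$, slot $j_2$ is in $U$ and slot $j_3$ is in $W$, so $j_2\ne j_3$. Hence $j_2$ changes component exactly once around the cycle, which contradicts $\pi_4=\pi_1$. ∎

**Lemma 2.** *Let $Z$ consist of at most $k$ independent uniform points of $\Omega$, and let $u$ be independent of $Z$. There is $\lambda\le Ck^{1/n}$ such that, with probability at least $98/99$, every polygonal path $u,y_1,\dots,y_m$ through distinct points of $Z$ has length at least $m/\lambda$.*

*Proof.* Choose $\lambda$ with $k\int_{\mathbb R^n}e^{-\lambda|y|}\,dy=1/(100e)$. Integrate out $y_m,\dots,y_1$ in turn. The expected sum of $e^{-\lambda\cdot\mathrm{length}}$ over the at most $k^m$ paths is then at most $(100e)^{-m}$. So the expected number of paths shorter than $m/\lambda$ is at most $100^{-m}$. Now sum over $m\ge1$. ∎

*Proof of Theorem 2.* In (5), draw the points of $Z$ uniformly from $\Omega$ and $u,v,w$ uniformly from $A$, all independently. Let $\pi_t$ be the enumeration given by $\varphi$, let $j_t$ be the exempt slot, and put $D_t=D(X_t,X_{t+1})$.

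In each transition, one untouched point is uniform in $A$ rather than in $\Omega$. By Assumption 3, the law of each transition is thus at most $C_1=1/(\kappa\operatorname{vol}A)$ times the law of the data. Consequently

$$
\mathbb E[D_1+D_2+D_3]\le3C_1\mathcal L,\qquad \mathbb E[\#\text{edges of }H]\le3C_1\mathcal N.
$$

Choose a constant $\gamma>0$ such that $u,v,w$ are pairwise at least $\gamma$ apart with probability at least $9/10$. With probability at least $1/2$, all of the following hold:

- the points $u,v,w$ are pairwise at least $\gamma$ apart;
- the graph $H$ has at most $30C_1\mathcal N$ edges;
- the conclusion of Lemma 2 holds for each of $u,v,w$.

On this event, take a path in $H$ with the fewest edges joining two of $u,v,w$. It exists by Lemma 1, and its interior vertices are distinct points of $Z$. Let it have $h$ edges and length $\ell\ge\gamma$. Lemma 2 gives $h-1\le\lambda\ell$, so $h\le\Lambda\ell$ with $\Lambda=\lambda+1/\gamma\le Ck^{1/n}$. Also $h\le30C_1\mathcal N\ell/\gamma$. Hence

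$$
\ell/h\ \ge\ c\,/\min\{\mathcal N,k^{1/n}\}.
$$

Different edges come from different terms of $D_1+D_2+D_3$. By convexity,

$$
D_1+D_2+D_3\ \ge\ h(\ell/h)^p\ \ge\ \gamma(\ell/h)^{p-1}\ \ge\ c\min\{\mathcal N,k^{1/n}\}^{1-p}.
$$

Taking expectations proves the first claim.

For the second, let the slots be within $\eta\le1/(4\Lambda)$ of those of $\varphi$. Keep the enumerations $\pi_t$, but define $D_t$ and $j_t$ using the perturbed slots. Their displacements along the path sum to at least $\ell-2\eta h\ge\ell/2$. The last display loses only a factor $2^p$. ∎

### 7.2 Proof of the Upper Bound

We use the notation and the rescaled units of Section 4.2.

**Lemma 3.** *If $X$ satisfies (G2), then $|f_t(q)|\le B/2$ for all $t,q$, and $f_T=0$. If $X,X'$ are neighbours, then $\sum_q|f_t(q)-f_t'(q)|\le2$ for all $t$.*

*Proof.* Fix a stage $s$ and put $r_s=\min(2s,R)$. Every round before the gathering rounds of this stage acts on a digit of order less than $r_s$. These rounds therefore preserve the sum over each $r_s$-window.

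If the spreading rounds of stage $s$ averaged exactly, they would give each active cell the mean over the active cells of its $r_s$-window. Each of these at most $nR$ rounds adds a rounding error below $1$, and averaging does not enlarge earlier errors. So after spreading, every active value is within $nR$ of that mean.

If $2s\ge R$, the window is the whole scene and the mean is zero. Otherwise the window has $d^{ns}$ active cells, and (G2) bounds the absolute value of the mean by $d^{2n+1}$. For large $d$, all values thus have absolute value at most $2d^{2n+1}$. The $n$ gathering rounds raise this bound to at most $2d^{3n+1}=B/2$. Spreading never increases the largest absolute value, so the bound $B/2$ holds in every round. After the last round only one cell is active, and it holds the total surplus, which is zero.

For neighbours, the initial surpluses differ by at most $2$ in $\ell_1$. Within a group, the outputs are nondecreasing functions of $S$ that sum to $S$. Their $\ell_1$ change is therefore $|S-S'|$, which is at most the $\ell_1$ change of the inputs. ∎

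**Lemma 4.** *In each round, every directed edge between adjacent cell corners is traversed at most once by the roads. Consequently all plots are disjoint, and each cell contains plots of at most $K$ roads.*

*Proof.* Consider a round of stage $s$ acting on digit $(i,r)$, and measure positions in cell sides. All members of groups have coordinates divisible by $d^s$.

An edge in direction $\pm\mathbf e_{i'}$ has lower endpoint $q+a\mathbf e_{i'}$, where $q$ is a member and $0\le a<\tau<d^s$. Rounding down recovers $q$. The edge is traversed upward only on leaving $q$, and downward only on arriving at $q$.

An edge in direction $\mathbf e_i$ starts at $x=q+\tau\mathbf e_{i'}+a\mathbf e_i$, where $q$ is the preceding member and $0\le a<d^r$. Then $\tau=x_{i'}\bmod d^s$, which determines every coordinate of $q$ except $q_i$. That coordinate is the unique integer in $(x_i-d^r,x_i]$ congruent to $\tau d^s$ modulo $d^r$.

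Each member belongs to one group in the round, so the first claim follows. A cell and a colour specify one round and one directed edge, hence at most one road. Different unit steps on that edge have plots in different slabs of the cell. ∎

**Lemma 5.** *For a suitable constant $C_0$, with probability at least $1-\exp(-k^c)$, the set $X$ and all its neighbours are good.*

*Proof.* First replace $X$ by a Poisson process of intensity $\rho=k/L^n\in[1,2]$. We establish each condition with a margin.

A plot has volume $b^{n-1}/K\ge b/K$. It contains at least two points except with probability at most $e^{-cd}$.

The number of points in a $2s$-window is Poisson with mean $\mu=\rho\,d^{2ns+4n}\geq d^2$. By the Chernoff bound it is within $d\sqrt\mu/2$ of $\mu$ except with probability at most $2e^{-cd^2}$. The quota is within $1$ of $\mu$, and $d\sqrt\mu/2\le d^{ns+2n+1}/\sqrt2$. So (G2) then holds with a margin of at least $1$.

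For an integer $1\le a\le b$, the part of a plot within distance $\sqrt n\,a$ of $\Gamma(\theta)$ has volume at least $a^{n-1}/K$. Hence $\mathbb P(\xi>\sqrt n\,a)\le e^{-a/K}$, and $\mathbb E\xi^p\le C_2$ for a constant $C_2$. A road has at most $3L$ plots. By Lemma 4 their values $\xi^p$ are independent, and they lie in $[0,n^{p/2}b^p]$. By Hoeffding's inequality and (3), their sum exceeds $(3C_2+1)L$ with probability at most $\exp(-cL/b^{2p})\le e^{-cd}$. Put $C_0=3C_2+2$.

The number of plots, windows and roads is polynomial in $d$. The process has exactly $k$ points with probability at least $c/\sqrt k$, and conditioned on this it has the law of $X$. Thus $X$ satisfies all the conditions, with their margins, except with probability at most $e^{-cd}$. This is at most $\exp(-k^c)$ for a smaller $c$.

Moving one object removes at most one point from any plot and changes any window sum by at most $1$. It also changes at most two values $\xi^p$, each by at most $n^{p/2}b^p\le L/2$. The margins absorb these changes. ∎

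**Lemma 6.** *For good $X$ the blocks are well defined, and their sizes do not depend on $X$. A home block has at most $3b^n$ entries, and a group block at most $7N$.*

*Proof.* Step 1 selects distinct objects, by (G1) and Lemma 4. Lemma 3 shows that the numbers (4) are nonnegative. Within a group they sum to $dB$, because the round preserves the group's total. The size of a group block is therefore its number of plots plus $dB$. This is at most $3L/g+4b^n\le7N$.

Suppose cell $q$ contains $P_q\le Kb$ plots and belongs to $T_q\le T$ groups. Its value is unchanged in rounds where it belongs to no group. Its contributions (4) thus telescope to

$$
BT_q+f_0(q)-f_T(q)=BT_q+f_0(q).
$$

The cell has $m(q)+f_0(q)$ objects, so the number left for its home block is

$$
m(q)-P_q-BT_q .
$$

This does not depend on $X$, and it is at most $m(q)\le2b^n+1$. It is nonnegative for large $d$, since $m(q)\ge d^{4n}-1$, while $Kb+BT=O(d^{3n+1})$ and $n\ge2$. In particular the cell never runs out of objects in Step 2. ∎

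*Proof of Theorem 3.* By Lemma 5, it suffices to prove (2) for good neighbours $X,X'$.

Call a cell *disturbed* if it contains the old or the new position of the moved object, or if $f_t\ne f_t'$ there for some $t$. By Lemma 3 at most $2T+4$ cells are disturbed. Every other cell gives the same objects to the same blocks in both scenes. A cell contributes to at most $1+T+K$ blocks, by Lemma 4. Hence only a bounded number of blocks change. By Lemma 6, each block occupies the same slots in both scenes and has at most $7N$ entries. This proves the first bound in (2).

A home block stays within its cell. It contributes at most $3b^n(\sqrt n\,b)^p\le CL$ to the sum in (2).

Now consider a group block of round $t$, with road $\Gamma:[0,\ell]\to[0,L)^n$. Let its entries be $y_1,\dots,y_m$, with times $\theta_1\le\dots\le\theta_m$, and use primes for $X'$. An object supplied in Step 2 is within $\sqrt n\,b$ of its cell's corner. By (G3) and (3),

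$$
\sum_h|y_h-\Gamma(\theta_h)|^p\ \le\ C_0L+dB(\sqrt n\,b)^p\ \le\ CL,\tag{6}
$$

and the same holds for $X'$.

We claim that $|\theta_h-\theta_h'|\le4g$ for every $h$. Let $F(\theta)$ and $F'(\theta)$ count the entries with time at most $\theta$. The plot times are the same in both scenes, so (4) and Lemma 3 give

$$
|F-F'|\le\|f_{t-1}-f_{t-1}'\|_1+\|f_t-f_t'\|_1\le4.
$$

If $\theta_h+4g>\ell$, then $\theta_h'\le\theta_h+4g$ trivially. Otherwise the interval $(\theta_h,\theta_h+4g]$ contains four plot times. Then $F(\theta_h+4g)\ge h+4$, so $F'(\theta_h+4g)\ge h$, and again $\theta_h'\le\theta_h+4g$. The claim follows by symmetry.

Since $\Gamma$ is $1$-Lipschitz, $m\le7N$ and $g\le3L/N$, the claim and (6) give

$$
\sum_h|y_h-y_h'|^p\ \le\ 3^{p-1}\big(2CL+7N(4g)^p\big)\ \le\ C\big(L+L^pN^{1-p}\big).
$$

Sum over the changed blocks and divide by $L^p$ to return to the unit cube. The result is at most $C(L^{1-p}+N^{1-p})\le CN^{1-p}$, because $N\le2L$. ∎

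*Proof of Theorem 1.* The lower bound follows from Theorem 2. For the upper bound, apply Theorem 3 with $\varepsilon=1/n$ and $N=k^{1/n}$. In (1) choose the slot at the touched object, so that the first term vanishes. The loss is then at most the sum in (2). The exceptional event contributes at most $kn^{p/2}\exp(-k^c)\le Ck^{-(p-1)/n}$. ∎

### 7.3 Proof of Proposition 1

*Part 1.* The $k+1$ points of $Y\cup\{u,v\}$ are independent and uniform. The ranks of $u$ and $v$ therefore form a uniform pair of distinct ranks. The probability that at least $k/4$ points lie between them tends to $9/16$, and each such point changes slot.

The expected number of points having another point within distance $\gamma k^{-1/n}$ is at most $C\gamma^nk$. For a small constant $\gamma$, there are at most $k/8$ of them with probability at least $3/4$. So with probability at least $1/4$, at least $k/8-1$ non-exempt slots move by at least $\gamma k^{-1/n}$. This gives the bound.

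*Part 2.* Use the cycle (5) with all points uniform in $\Omega$, so that each transition has the Sprites law. Let $E$ be the event that the first contact is followed. On $E$, some slot $j$ is at $u$ in $X_1$ and at $w$ in $X_2$. It returns from $w$ to $u$ during the other two transitions. Unless $j$ is one of their exempt slots $j_2,j_3$, this gives

$$
|u-w|^p\le2^{p-1}(D_2+D_3).
$$

Given $(X_2,X_3)$, the slot $j_2$ is determined, while $w$ is uniform among the $k-1$ points of $X_2\cap X_3$. So $\pi_2(j_2)=w$ has probability at most $1/(k-1)$. The same bound holds for $\pi_1(j_3)=u$. Therefore

$$
\mathbb E\big[|u-w|^p\,\mathbf 1_E\big]\ \le\ 2^p\mathcal L+\frac{2n^{p/2}}{k-1}.
$$

For a small constant $c$, the event $|u-w|\le c\beta^{1/n}$ has probability at most $\beta/2$. The left side is thus at least $(\beta/2)(c\beta^{1/n})^p$, which proves the claim.

*Part 3.* Divide $\Omega$ into $\lfloor k^{1/n}\rfloor^n$ equal cubes. Fix one slot at the centre of each, and fix the other slots anywhere. No slot ever moves. Some slot is within $Ck^{-1/n}$ of the touched object, and hence of $\sigma$. ∎
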